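\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of the Risk Bounds for Spatial Sign based\\ Sparse Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the consistency and rate theorems of Zhuang and Feng for spatial sign based sparse linear discriminant analysis (SSLDA). One exact identity controls both the spatial median and the spatial sign covariance matrix, and one risk inequality then yields both theorems. The deepest tool is the scalar Bernstein inequality. The moment condition we use is weaker than the original one. The constant in the rate theorem depends on the marginal distribution of the data. We make this dependence explicit and show that it cannot be dropped.
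\end{abstract}

\section{Introduction}

Linear discriminant analysis (LDA) needs structural assumptions once the dimension exceeds the sample size. Without them, the plug-in Fisher rule can be as poor as a coin toss \citep{BL}. \citet{CL} assumed that the discriminant direction is approximately sparse and estimated it by a linear program. Their rule uses sample moments, so their theory needs tail conditions on the data.

Spatial signs avoid these conditions for elliptical populations. \citet{ZWF} bounded the errors of the sample spatial median and of the sign covariance matrix centered at it. \citet{LF} compared this matrix with the shape matrix, entry by entry. \citet{ZF} put both estimators into the program of Cai and Liu and called the resulting rule SSLDA. Their Theorem 3.1 states that its misclassification rate is consistent, and their Theorem 3.2 gives a rate for the relative error. The method is also presented in the monograph of \citet[Section 5.6]{Feng}.

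The proof of Zhuang and Feng imports its probabilistic estimates from the proof of Theorem 7.1 of \citet{ZWF} and from Lemmas 6 and 7 of \citet{LF}. It then separates large from small class distances, takes an iterated limit, and adds a sparse-recovery argument for the rate. Two of its steps need more than the theorems assume. In the notation of Section 2, its feasibility lemma needs $L(\eps+p^{-1/2})=O(\lambda_n)$, and its rate argument uses $\|\Sigma^{-1}\|_{L_1}\|\gamma^*\|_0\,\eps\to0$.

In this work, we prove both theorems without those imported results or extra requirements. There are three simplifications.
\begin{itemize}
\item We never expand the median or the sign covariance matrix. We show that recentering moves the signs only slightly in an empirical $L^2$ norm, and then apply the Cauchy--Schwarz inequality (Lemma A.2).
\item We compare the estimator with the solution of the population version of its own constraint. This removes the bias of the sign covariance matrix from the feasibility step, and gives one risk inequality for both theorems (Lemma A.3).
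\item Consistency follows from that inequality by one integration, with no case distinction. The rate follows from convexity of the marginal tail and a doubling bound, with no sparse-recovery argument.
\end{itemize}

Several ingredients are known. The $\ell_1$--$\ell_\infty$ pairing in Lemma A.3, and concentration along the discriminant direction, come from \citet{CL}. The average of identity \eqref{identity} is Weiszfeld's fixed-point equation for the median, which \citet{ZWF} use in a similar form. Locating a convex minimizer by the gradient on a sphere is standard. Sub-Gaussianity of spatial signs appears in \citet{HL}, and the sum of inner products of signs in Lemma A.2 is the test statistic of \citet{WPL}.

Section 2 recalls SSLDA, Section 3 states the theorems, and Section 4 discusses their scope. Appendices A and B contain the whole proof. Appendix C contains examples that concern only the hypotheses.

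\emph{Notation:} For a vector, $\|\cdot\|_q$ is the $\ell_q$ norm and $\|\cdot\|_0$ counts the nonzero entries. For a matrix, $\|\cdot\|_{\rm op}$ is the spectral norm and $\|\cdot\|_{L_1}$ is the largest absolute column sum. Put $U(x)=x/\|x\|_2$, $U(0)=0$, and $\|A\|_{\psi_2}=\sup_{j\ge1}j^{-1/2}(\E|A|^j)^{1/j}$. Limits are taken as $n,p\to\infty$, and bounds are asserted for large $n$ and $p$. The positive constants $c,C$ may change between occurrences and depend only on the constants in the hypotheses.

\section{Robust Classification Method}

Two equally likely classes have elliptical densities with centers $\mu_1,\mu_2$, a common generator $g$ and a common covariance matrix $\Sigma$. As in \citet{ZF}, the scale is normalized by $\tr(\Sigma)=p$, so that $\Sigma$ equals their shape matrix $\Lambda$. An observation from class $k$ is distributed as
\[
\mu_k+\rho\,\Sigma^{1/2}u,\qquad \E\rho^2=p,
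\]
where $u$ is uniform on the unit sphere and independent of $\rho>0$. The training data are independent samples $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ from the two classes. Write $n=n_1+n_2$, $\mu=(\mu_1+\mu_2)/2$, $\delta=\mu_1-\mu_2$, and
\[
\gamma^*=\Sigma^{-1}\delta,\qquad \Delta=\delta'\Sigma^{-1}\delta,\qquad L=\|\gamma^*\|_1,\qquad \eps=\sqrt{\log p/n}.
\]

The spatial median and the sign covariance matrix of the first sample are
\[
\tilde\mu_1\in\arg\min_m\sum_{i=1}^{n_1}\|X_i-m\|_2,\qquad
\hat S_1=\frac1{n_1}\sum_{i=1}^{n_1}U(X_i-\tilde\mu_1)U(X_i-\tilde\mu_1)'.
\]
Define $\tilde\mu_2,\hat S_2$ likewise. Put $\hat M=p(n_1\hat S_1+n_2\hat S_2)/n$, $\tilde\delta=\tilde\mu_1-\tilde\mu_2$ and $\tilde\mu=(\tilde\mu_1+\tilde\mu_2)/2$. SSLDA computes
\begin{equation}\label{program}
\hat\gamma\in\arg\min\big\{\|\gamma\|_1:\ \|\hat M\gamma-\tilde\delta\|_\infty\le\lambda_n\big\}
\end{equation}
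and assigns $z$ to class 1 when $(z-\tilde\mu)'\hat\gamma\ge0$.

\section{Theoretical Results}

Let $\Psi$ be the distribution function of the standardized marginal $T=\rho u_1$, and let $H(y)=\Psi(-y)=\PP(T>y)$. Given $\rho=r$, the density of $T$ is
\begin{equation}\label{density}
f_r(y)\propto(1-y^2/r^2)_+^{(p-3)/2}.
\end{equation}
So $T$ has an even density $f$ that is nonincreasing on $(0,\infty)$, and $H$ is convex on $[0,\infty)$. The error of Fisher's rule and the conditional error of SSLDA are
\[
R=H(t),\qquad R_n=\tfrac12H(t_1)+\tfrac12H(t_2),
\]
where
\[
t=\frac{\sqrt\Delta}2,\qquad
t_1=\frac{(\mu_1-\tilde\mu)'\hat\gamma}{(\hat\gamma'\Sigma\hat\gamma)^{1/2}},\qquad
t_2=\frac{(\tilde\mu-\mu_2)'\hat\gamma}{(\hat\gamma'\Sigma\hat\gamma)^{1/2}}.
\]
We use two conditions.
\begin{itemize}
\item[(C1)] $n_1\asymp n_2$, the eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$, and $\Delta\ge c_1>0$.
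\item[(C2$'$)] $\zeta=\E\|X_1-\mu_1\|_2^{-1}$ is finite, and $\nu=(\zeta\|X_1-\mu_1\|_2)^{-1}$ satisfies $(\E\nu^j)^{1/j}\le K\sqrt j$ for all real $1\le j\le3\log p$.
\end{itemize}
Both follow from conditions (C1)--(C2) of \citet{ZF}, who require the moment bound for every $j\ge1$. The weakening matters. They also take $g$ decreasing, which bounds the density below near its center and forces $\E\nu^p=\infty$. Read literally, their assumptions are therefore incompatible. Condition (C2$'$) holds for normal, $t$ and fixed finite normal scale mixture populations (Appendix C). We do not use monotonicity of $g$.

\begin{theorem}\label{th1}
Assume (C1) and (C2$'$), and take $\lambda_n=C_\lambda\eps\sqrt\Delta$ for a large enough constant $C_\lambda$. If $(L/\sqrt\Delta+L^2/\Delta^2)\,\eps\to0$, then $R_n-R\to0$ in probability. More precisely, with probability $1-O(p^{-1})$,
\[
0\le R_n-R\le C\Big(\frac{\eps L^2}{\Delta^2}+\frac1{\Delta\sqrt p}\Big).
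\]
\end{theorem}

Theorem \ref{th1} is uniform in $\Psi$. The constant in the next theorem depends on $\Psi$ through
\[
\kappa=p/r_0^2,\qquad r_0\text{ a median of }\rho .
\]
Markov's inequality gives $\kappa\ge1/2$. It also gives
\[
\PP(|T|\le2\kappa^{-1/2})\ge\PP(\rho\le r_0)\,\PP(pu_1^2\le4)\ge3/8 .
\]
Hence $\kappa=O(1)$ automatically when $\Psi$ is one fixed continuous distribution function, which is how we read the $\Psi$ of Zhuang and Feng. The same holds for a varying $\Psi$ that is equicontinuous at zero.

\begin{theorem}\label{th2}
Assume (C1), (C2$'$) and $n/(p\log p)\to0$, and take $\lambda_n$ as above. Let $\Psi$ be fixed, or more generally let $\kappa=O(1)$. If $(L\sqrt\Delta+L^2)\,\eps\to0$, then with probability $1-O(p^{-1})$,
\[
\frac{R_n}R-1=O\big((L\sqrt\Delta+L^2)\,\eps\big).
\]
In particular, if $\|\gamma^*\|_0\Delta\,\eps\to0$, then $R_n/R-1=O(\|\gamma^*\|_0\Delta\,\eps)$ with probability $1-O(p^{-1})$.

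For arbitrary $\Psi$ and the same $\lambda_n$, both implications hold with $\eps$ replaced by $\kappa\eps$.
\end{theorem}

These statements contain Theorems 3.1 and 3.2 of \citet{ZF}. Some dependence on $\Psi$ in the second is unavoidable: Appendix C gives a varying $\Psi$ for which all the other hypotheses hold and $R_n/R\to\infty$. The original proof uses such a dependence implicitly when it expands $R_n/R$. \citet{CL} assume a bound on tail ratios for this purpose, their condition (12). That condition implies equicontinuity at zero, so it is covered here.

\section{Discussion and Limitation}

The proof uses $\E\rho^2=p$ only through three bounds: $\kappa\ge1/2$, $\zeta\ge p^{-1/2}$ and $y^3f(y)\le3/2$. For a fixed $\Psi$, finite variance can be dispensed with by reading $\Sigma$ as the shape matrix. Indeed, the Paley--Zygmund inequality gives $\PP(|T|\ge\kappa^{-1/2}/2)\ge\frac12\PP(pu_1^2\ge\frac14)\ge\frac3{32}$. Thus $\kappa\ge c$ and $\zeta\ge1/(2r_0\sqrt{c_0})\ge cp^{-1/2}$, which suffice after a change of constants. Uniform continuity of $x\mapsto H(x^{-1/2})$ replaces the third bound. So Theorem \ref{th2} and the convergence in Theorem \ref{th1} also hold for $t_2$ and Cauchy populations.

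As in the original theorems, elliptical symmetry and bounded eigenvalues are required throughout. We make no claim that the rates are optimal.

\newpage
\noindent{\Large Supplementary Material}
\appendix

\section{Lemmas}

Conditions (C1) and (C2$'$) are in force throughout. Since $\Delta=\gamma^{*\prime}\Sigma\gamma^*$,
\begin{equation}\label{norms}
\|\gamma^*\|_2^2\le c_0\Delta,\qquad \Delta/c_0\le L^2\le c_0\|\gamma^*\|_0\Delta .
\end{equation}
We use Bernstein's inequality in the following form \citep[Lemma 2.7.7 and Corollary 2.8.3]{V}. If $(A_i,B_i)$, $i\le N$, are independent copies of $(A,B)$ and $\|A\|_{\psi_2},\|B\|_{\psi_2}\le C$, then
\begin{equation}\label{bernstein}
\PP\Big(\Big|\frac1N\sum_iA_iB_i-\E AB\Big|>y\Big)\le2e^{-cNy^2},\qquad0<y\le1 .
\end{equation}
Let $V=\sqrt p\,U(X_1-\mu_1)=\sqrt p\,\Sigma^{1/2}u/(u'\Sigma u)^{1/2}$ and $M=\E VV'$. By symmetry, $\E V=0$.

\begin{lemma}\label{population}
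For every unit vector $a$, $\|a'V\|_{\psi_2}\le C$. Moreover, $\|M-\Sigma\|_{\rm op}\le Cp^{-1/2}$.
\end{lemma}

\begin{proof}
The variable $|a'V|$ is stochastically dominated by $c_0\sqrt p\,|u_1|$, and the even moments of $\sqrt p\,u_1$ are at most those of $N(0,1)$. This proves the first claim. Next, $\E u'\Sigma u=1$ and
\[
\E(u'\Sigma u)^2=\frac{p^2+2\tr(\Sigma^2)}{p(p+2)}\le1+\frac{2c_0^2}p .
\]
Since $a'(M-\Sigma)a=\E[(1-u'\Sigma u)(a'V)^2]$, the Cauchy--Schwarz inequality proves the second.
\end{proof}

\begin{lemma}\label{sample}
Suppose $\eps\to0$. Let $\mathcal A$ consist of the coordinate vectors and one further nonrandom unit vector. With probability $1-O(p^{-1})$, for all $a,b\in\mathcal A$ and $k=1,2$,
\[
|a'(\tilde\mu_k-\mu_k)|\le C\eps,\qquad |a'(\hat M-M)b|\le C\eps .
\]
\end{lemma}

\begin{proof}
It suffices to treat the first sample, with $p\hat S_1$ in place of $\hat M$. Put $N=n_1$ and
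\[
x_i=\zeta(X_i-\mu_1),\qquad \nu_i=1/\|x_i\|_2,\qquad U_i=U(x_i),\qquad V_i=\sqrt p\,U_i .
\]
Write $\av A=N^{-1}\sum_iA_i$ and $\|A\|_N=\av{A^2}^{1/2}$.

\emph{Step 1: averages at the true center.}
Let $\ell=3\log p$ and $\tau=eK\sqrt\ell$. Split $\nu=\nu^\circ+\nu^+$ with $\nu^\circ=\min(\nu,\tau)$. Then $\|\nu^\circ\|_{\psi_2}\le eK$, by (C2$'$) for moments up to order $\ell$ and by $\nu^\circ\le\tau$ for higher ones. Also
\[
\E(\nu^+)^2\le\tau^{2-\ell}\,\E\nu^\ell\le\tau^2p^{-3}\le p^{-2}.
\]
So $\E\nu^\circ\ge1-p^{-1}$, and by Markov's inequality $\|\nu^+\|_N\le p^{-1/2}$ with probability at least $1-p^{-1}$.

Apply \eqref{bernstein} with $y=C\eps$ to the $O(p^2)$ pairs formed from $1$, $\nu^\circ$ and $a'V$, $a\in\mathcal A$. Together with the bound on $\nu^+$, this gives, with probability $1-O(p^{-1})$,
\begin{equation}\label{averages}
|\av{a'V}|+|a'(\av{VV'}-M)b|\le C\eps,\qquad \av\nu\ge\tfrac34,\qquad \|\nu\|_N+\|a'V\|_N\le C
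\end{equation}
for all $a,b\in\mathcal A$. On the same event, since $|a'V_i|\le\sqrt p$,
\begin{equation}\label{weights}
\|\nu\,a'V\|_N\le\tau\|a'V\|_N+\sqrt p\,\|\nu^+\|_N\le C\tau,\qquad
\max_i\nu_i\le\tau+\sqrt{N/p}=o(\sqrt N).
\end{equation}
Finally, $N^2\|\av U\|_2^2-N=\sum_{i\ne j}U_i'U_j$ has mean zero and variance $2N(N-1)\tr(M^2)/p^2\le CN^2/p$. By Chebyshev's inequality, $\|\av U\|_2\le2/\sqrt N$ with probability $1-O(p^{-1})$. The rest of the proof is deterministic on these events.

\emph{Step 2: locating the median.}
Let $r=8/\sqrt N$. For $\|m\|_2\le r$, put $q_i=\|x_i\|_2/\|x_i-m\|_2$. The triangle inequality and \eqref{weights} give $|q_i^{-1}-1|\le r\nu_i\le1/2$. Hence
\[
\tfrac23\le q_i\le2,\qquad |q_i-1|\le2r\nu_i,\qquad \av{q\nu}\ge\tfrac12 .
\]
By the definition of $q_i$,
\begin{equation}\label{identity}
U(x_i-m)=U_i+(q_i-1)U_i-q_i\nu_i\,m .
\end{equation}
Suppose $\|m\|_2=r$. By \eqref{averages}, $\|m'U\|_N^2\le p^{-1}(m'Mm+C\eps\|m\|_1^2)\le C(p^{-1}+\eps)r^2=o(r^2)$. So \eqref{identity} yields
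\[
m'\av{U(x-m)}\le\frac{r^2}4+2r\|\nu\|_N\|m'U\|_N-\frac{r^2}2<0 .
\]
The convex function $m\mapsto\av{\|x-m\|_2}$ has gradient $-\av{U(x-m)}$ on the ball, which contains no $x_i$. We have shown that its outward derivative is positive on the boundary. Thus its minimizer $m=\zeta(\tilde\mu_1-\mu_1)$ lies inside the ball and satisfies $\av{U(x-m)}=0$.

\emph{Step 3: the two bounds.}
Fix this $m$ and let $a\in\mathcal A$. By \eqref{weights}, $\|(q-1)a'V\|_N\le Cr\tau\le C\eps$. Averaging \eqref{identity} gives
\[
\tfrac12\sqrt p\,|a'm|\le|\av{a'V}|+\|(q-1)a'V\|_N\le C\eps .
\]
This is the first claim, because $\zeta\ge(\E\|X_1-\mu_1\|_2^2)^{-1/2}=p^{-1/2}$ by Jensen's inequality. Now let $\hat V_i=\sqrt p\,U(x_i-m)$, so that $p\hat S_1=\av{\hat V\hat V'}$. Taking empirical norms in \eqref{identity} gives
\[
\|a'(\hat V-V)\|_N\le\|(q-1)a'V\|_N+2\|\nu\|_N\sqrt p\,|a'm|\le C\eps .
\]
By the Cauchy--Schwarz inequality,
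\[
|a'(p\hat S_1-\av{VV'})b|\le\|a'(\hat V-V)\|_N\|b'\hat V\|_N+\|a'V\|_N\|b'(\hat V-V)\|_N\le C\eps .
\]
With \eqref{averages}, this is the second claim.
\end{proof}

\begin{lemma}\label{risk}
Suppose $\eps L/\sqrt\Delta\to0$, and take $\lambda_n$ as in Theorem \ref{th1}. With probability $1-O(p^{-1})$, program \eqref{program} is feasible, and every solution is nonzero and satisfies
\begin{equation}\label{sandwich}
H(t)\le R_n\le H\Big(\frac t{\sqrt{1+\theta}}\Big),\qquad
\theta=C\Big(\frac1{\sqrt p}+\frac{\eps L^2}\Delta\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta=M^{-1}\delta$. By Lemma \ref{population}, the vector $\beta-\gamma^*=M^{-1}(\Sigma-M)\gamma^*$ has $\ell_2$ norm at most $Cp^{-1/2}\|\gamma^*\|_2$, and hence $\ell_1$ norm at most $C\|\gamma^*\|_2$. Therefore
\[
\|\beta\|_1\le CL,\qquad \|\beta\|_2\le C\sqrt\Delta,\qquad \delta'\beta=\Delta\{1+O(p^{-1/2})\}.
\]
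By \eqref{norms}, $\eps\to0$. Work on the event of Lemma \ref{sample} with $\beta/\|\beta\|_2\in\mathcal A$. For $C_\lambda$ large,
\[
\|\hat M\beta-\tilde\delta\|_\infty\le\|(\hat M-M)\beta\|_\infty+\|\delta-\tilde\delta\|_\infty\le C\eps(\|\beta\|_2+1)\le\lambda_n .
\]
So $\beta$ is feasible. Consequently both $\gamma=\beta$ and $\gamma=\hat\gamma$ satisfy $\|\gamma\|_1\le CL$ and $\|\hat M\gamma-\delta\|_\infty\le C\eps\sqrt\Delta$. It follows that
\[
\delta'\hat\gamma-\delta'\beta=\beta'(\hat M\hat\gamma-\delta)-\hat\gamma'(\hat M\beta-\delta)
\quad\text{and}\quad
\hat\gamma'\hat M\hat\gamma-\delta'\hat\gamma=\hat\gamma'(\hat M\hat\gamma-\delta)
\]
are $O(\eps L\sqrt\Delta)$. Thus $\delta'\hat\gamma$ and $\hat\gamma'\hat M\hat\gamma$ are both $\Delta\{1+O(\alpha)\}$, where $\alpha=p^{-1/2}+\eps L/\sqrt\Delta\to0$.

Since $|(\tilde\mu-\mu)'\hat\gamma|\le C\eps L$, the numerators of $t_1$ and $t_2$ are
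\[
\tfrac12\delta'\hat\gamma\mp(\tilde\mu-\mu)'\hat\gamma=\tfrac12\Delta\{1+O(\alpha)\}>0 .
\]
By Lemmas \ref{population} and \ref{sample}, the square of their denominator satisfies
\[
\hat\gamma'\Sigma\hat\gamma\le(1+Cp^{-1/2})\big(\hat\gamma'\hat M\hat\gamma+C\eps L^2\big)\le\Delta\big(1+C\alpha+C\eps L^2/\Delta\big).
\]
As $L/\sqrt\Delta\le CL^2/\Delta$ by \eqref{norms}, we obtain $t^2/t_k^2\le1+\theta$ for $k=1,2$. This is the upper bound. For the lower bound, $t_1+t_2=\delta'\hat\gamma/(\hat\gamma'\Sigma\hat\gamma)^{1/2}\le2t$ by the Cauchy--Schwarz inequality, and $H$ is convex and nonincreasing on $[0,\infty)$.
\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem 3.1}

\begin{proof}
For $y>0$, monotonicity of $f$ and $\E T^2=1$ give $y^3f(y)/3\le\int_0^yx^2f(x)\,dx\le1/2$. By \eqref{sandwich},
\[
0\le R_n-R\le\int_{t/\sqrt{1+\theta}}^t\frac3{2y^3}\,dy=\frac{3\theta}\Delta\longrightarrow0.\qedhere
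\]
\end{proof}

\subsection{Proof of Theorem 3.2}

\begin{proof}
By \eqref{norms}, every assertion follows once we show that $\kappa\eps L^2\to0$ implies $0\le R_n/R-1\le C\kappa\eps L^2$ with probability $1-O(p^{-1})$. Lemma \ref{risk} applies, because $\kappa\ge1/2$ and $L/\sqrt\Delta\le CL^2$. Since $n\le p\log p$, we have $p^{-1/2}\le\eps$. Hence
\[
\theta\le C\eps L^2/\Delta,\qquad \kappa\Delta\le c_0\kappa L^2=o(\sqrt p).
\]

Let $h=\min(1,c_1)/(8\kappa t)$. Then $h\le t$ and $(t+h)^2\le\Delta\le p/(2\kappa)=r_0^2/2$. In particular, $R>0$. For $r\ge r_0$, formula \eqref{density} gives
\[
\frac{f_r(t-h)}{f_r(t+h)}=\Big(1+\frac{4th}{r^2-(t+h)^2}\Big)^{(p-3)/2}\le e^{4\kappa th}\le2 .
\]
So the conditional tail $H_r(y)=\PP(ru_1>y)$ satisfies
\[
H_r(t-h)-H_r(t)\le hf_r(t-h)\le2hf_r(t+h)\le2H_r(t).
\]
Since $H_r(t-h)$ is nondecreasing in $r$ and $r_0$ is a median of $\rho$, we obtain the doubling bound
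\[
H(t-h)\le2\,\E[H_\rho(t-h);\,\rho\ge r_0]\le6H(t).
\]
Finally, $t/\sqrt{1+\theta}\ge t-t\theta/2=t-\eta h$, where $\eta=t\theta/(2h)\le C\kappa\eps L^2\to0$. By \eqref{sandwich} and convexity,
\[
R\le R_n\le(1-\eta)H(t)+\eta H(t-h)\le(1+5\eta)R.\qedhere
\]
\end{proof}

\section{Examples}

\emph{Populations satisfying (C2$'$).}
Let $X_1-\mu_1=s\Sigma^{1/2}Z$, where $Z\sim N(0,I_p)$ is independent of $s>0$. Then $\zeta\ge p^{-1/2}\E s^{-1}$, and $\E\|Z\|_2^{-2j}\le(p-2j)^{-j}$ for integers $1\le j<p/2$. Hence
\[
(\E\nu^j)^{1/j}\le C(\E s^{-j})^{1/j}/\E s^{-1},\qquad 1\le j\le3\log p .
\]
So (C2$'$) holds whenever $\|s^{-1}\|_{\psi_2}\le C\,\E s^{-1}$. This covers the normal distribution, $t$ distributions with fixed degrees of freedom, and fixed finite normal scale mixtures.

\medskip
\emph{The rate is not uniform in $\Psi$.}
Take $p=n$, $n_1=n_2$, $\Sigma=I_p$ and $\delta=2e_1$, where $e_1$ is the first coordinate vector. Then $L=2$ and $t=1$. For $0<\sigma<1$, let $\pi=\min\{n^{-2},\Phi(-1/\sigma)\}$, with $\Phi$ the standard normal distribution function. In the model above, let $s=\sigma$ with probability $1-\pi$, and choose its other value so that $\E s^2=1$. The generator is decreasing, and (C2$'$) holds uniformly in $\sigma$ because $s^{-1}\le2\E s^{-1}$. Also $R\le2\Phi(-1/\sigma)$, and $H(y)\ge\Phi(-y/\sigma)/2$ for all $y$.

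With probability $1-O(n^{-1})$, every training point has $s=\sigma$ and, by Lemma \ref{risk}, $w=\hat\gamma/\|\hat\gamma\|_2$ is defined. Then $\tilde\mu-\mu=\sigma W$, where $W$ is the average of the spatial medians of the two underlying standard normal samples. By translation equivariance, $W$ is the average of their sample means plus a function of the residuals, which are independent of those means. So $W_1\ne0$ almost surely. Writing $d=\|w-e_1\|_2$,
\[
\min(t_1,t_2)=w_1-\sigma|W'w|\le1-\frac{d^2}2-\sigma|W_1|+\sigma d\|W\|_2\le1-\sigma|W_1|+\frac{\sigma^2\|W\|_2^2}2 .
\]
Therefore
\[
\frac{R_n}R\ge\frac{\Phi\big(-1/\sigma+|W_1|-\sigma\|W\|_2^2/2\big)}{8\,\Phi(-1/\sigma)} .
\]
For fixed $n$, the right side tends to infinity almost surely as $\sigma\to0$. Choosing $\sigma=\sigma_n$ small enough makes $R_n/R\to\infty$ in probability, although $(L\sqrt\Delta+L^2)\,\eps\to0$.

\end{document}
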